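# APPROXIMATING ANALYTIC CONVEX PROGRAMS IN FIXED DIMENSION BY LINEAR PROGRAMS OF POLYLOGARITHMIC SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial of degree \(d\) that is convex and bounded by 1 on \([-1,1]^n\) is shown to lie within \(\theta\) of the value function of a linear program with \((d+\log(1/\theta))^{c(n)}\) inequalities. No lower bound on the curvature is assumed. Hence every feasible convex program on a box, with analytic data in a fixed number of variables, can be approximated to accuracy \(\theta\) by a linear program of size polylogarithmic in \(1/\theta\), without any constraint qualification. The linear programs have real coefficients, and \(c(n)\) is not made explicit. For differentiable semialgebraic data the result fails: the cone of \(3\times3\) positive semidefinite matrices already requires a power of \(1/\theta\).

## 1. INTRODUCTION

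We study the convex program

\[
(P)\qquad \text{Min } f^0(x)\quad\text{s.t.}\quad f^k(x)\le 0,\ k=1,\dots,p,\qquad x\in\Omega=[-1,1]^n .
\]

Ben-Tal and Charnes [3] characterized optimality, without constraint qualifications, by a parametric program involving the cones of directions of constancy. For analytic functions these cones are subspaces, so their test is an ordinary linear program. It is, however, built at the point to be tested. We ask whether an entire analytic convex program, with no point given in advance, can be replaced by a small parametric linear program.

Call \(g\) an *LP function of size \(R\)* if

\[
(LP)\qquad g(x)=\min\{c^tu:\ Au\le b+Cx,\ Eu=e+Fx\}
\]

with \(R\) inequalities. The auxiliary variables \(u\) are essential. To approximate \(|x|^2\) within \(\theta\) by a maximum of affine functions takes on the order of \(\theta^{-n/2}\) pieces, whereas Ben-Tal and Nemirovski [4] achieved size \(O(n\log(1/\theta))\).

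Under mild conditions their construction extends to sets with a conic quadratic representation. Scheiderer obtained such representations for closed convex semialgebraic sets in the plane [14], and for semialgebraic convex bodies with analytic boundary of strictly positive curvature [15]. These results do not cover general analytic functions, nor general convex polynomials in several variables, whose Hessians may degenerate. The linear formulations available for arbitrary polynomial constraints [5] have size polynomial in \(1/\theta\).

We show that in fixed dimension every convex polynomial has an approximation of size polynomial in its degree and in \(\log(1/\theta)\) (Theorem 1). Polylogarithmic size follows for all analytic convex functions (Corollary 1.1) and all convex bodies with analytic boundary (Corollary 1.2). This gives a parametric linear program for (P), with primal and dual optimality criteria (Theorem 2). These are existence results. We estimate neither \(c(n)\) nor the bit length of the coefficients.

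Section 6 shows that the \(3\times3\) semidefinite cone has no such approximation (Theorem 3). Lower bounds were known for matrices of growing order [8], and Fawzi [10] proved that this cone has no exact conic quadratic representation.

The main step is Lemma 4. It covers nearly all of the cube by a few charts in which the Hessian metric is almost Euclidean. Several tools come from earlier work:

- Sections of a convex function are treated as metric balls, as in [9].
- Lemma 3 combines analytic parametrization [7, 17] with Mostowski's method of regular projections (see [13]).
- The folding identity is that of [4], in the factorized form of [11].
- The passage from nonnegative factorizations to linear programs is due to Yannakakis [16].

## 2. THE HESSIAN METRIC OF A CONVEX POLYNOMIAL

Fix \(n\). Let \(d\ge2\), \(0<\varepsilon\le1/4\) and \(\Lambda=d+\log(1/\varepsilon)\), with logarithms to base 2. A quantity is *moderate* if it is at most \(\Lambda^c\), where \(c\) depends only on \(n\). We write \(A\lesssim B\) if \(A\) is at most a moderate multiple of \(B\), and \(A\approx B\) if also \(B\lesssim A\).

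A set or map is *tame* if it is semialgebraic, involves a number of real variables bounded in terms of \(n\), and is described by moderately many polynomials of moderate degree. We use the following consequences of cylindrical algebraic decomposition, whose complexity is polynomial in fixed dimension [2, Chapters 5 and 11].

- Sets defined from tame sets by first-order formulas of bounded length are tame. A tame family of nonempty sets has a tame selection.
- A tame set has moderately many connected components, each tame.
- A tame subset of \(\mathbb R^k\times\mathbb R^n\) is a union of moderately many cells. Each cell projects onto a set \(A\subset\mathbb R^k\) that is open or null, and is tamely homeomorphic over \(A\) to some \(A\times(0,1)^j\).
- A tame function is continuous off the zeros of a nonzero polynomial of moderate degree. Another such polynomial vanishes on its graph. In one variable it has moderately many intervals of monotonicity.

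None of these bounds depends on the values of the coefficients. The constructions below are nested to a depth depending only on \(n\), so their bounds remain moderate.

We also use Markov's inequality: a polynomial of degree \(D\), bounded by 1 on an interval of length \(L\), has derivative at most \(2D^2/L\) there. In particular, a polynomial bounded by 1 on \(\Omega\) has partial derivatives of order \(j\) bounded by \(D^{2j}\).

Until Theorem 1, \(f\) is a polynomial of degree at most \(d\) with \(|f|\lesssim1\) and \(\nabla^2f\succeq\varepsilon I\) on \(\Omega\). Put

\[
\|u\|_x=(u^t\nabla^2f(x)u)^{1/2},\qquad B(x,z)=f(x)-f(z)-\nabla f(z)^t(x-z).
\]

Let \(\rho(x,z)\) be the infimum of the lengths of paths in \(\Omega\) from \(x\) to \(z\), measured with the norms \(\|\cdot\|_x\). Clearly \(\rho\lesssim1\). For \(r>0\) define the convex bodies

\[
S(z,r)=\{x\in\Omega:B(x,z)\le r^2\},\qquad V(z,r)=S(z,r)-S(z,r).
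\]

Let \(|\cdot|_{z,r}\) be the norm whose ball of radius \(r\) is \(V(z,r)\). A *frame* of \(V(z,r)\) is a tuple \(v_1,\dots,v_n\in V(z,r)\) of maximal absolute determinant. By Cramer's rule,

\[
r\max_j|\lambda_j|\le\Big|\sum_j\lambda_jv_j\Big|_{z,r}\le r\sum_j|\lambda_j|. \tag{1}
\]

**Lemma 1**

(a) \(\rho(x,z)^2\approx B(x,z)\).

(b) \(\varepsilon^{1/2}|u|\le\|u\|_z\lesssim|u|_{z,r'}\lesssim|u|_{z,r}\) whenever \(r'\le r\).

(c) If \(\rho(x,z)\lesssim r\) and \(r'\approx r\), then \(|u|_{x,r'}\approx|u|_{z,r}\) and \(|u^t(\nabla f(x)-\nabla f(z))|\lesssim r|u|_{z,r}\).

(d) There is \(r_{\min}\gtrsim\varepsilon^{3/2}\) such that \(|u|_{x,r}\le\|u\|_x\) for \(x\in(1-\varepsilon)\Omega\) and \(r\le r_{\min}\).

**Proof** Let \(x\in S(z,r)\) and \(v\in V(z,r)\). Then \(v=(x'-x)-(x''-x)\) with \(x',x''\in S(z,r)\). Apply Markov's inequality along these two segments, first to \(B(\cdot,z)\) and then to its derivative in the direction \(v\). This gives

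\[
|v^t(\nabla f(x)-\nabla f(z))|\le4d^2r^2,\qquad \|v\|_x\le4d^2r. \tag{2}
\]

(a) Let \(r^2=B(x,z)>0\). By (2), the segment from \(z\) to \(x\) has length at most \(4d^2r\). Conversely, on any path from \(z\) to \(x\), let \(x'\) be the first point with \(B(x',z)=r^2\), and put \(v=x'-z\). By convexity, \(r^2\le v^t(\nabla f(x')-\nabla f(z))\). Integrating along the path and using (2), the right side is at most \(4d^2r\) times the length of the path.

(b) The first two inequalities follow from the assumption on \(f\) and from (2). Put \(s=r'/(4d^2r)\). For \(x\in S(z,r)\), (2) gives \(B(z+s(x-z),z)\le r'^2\). Thus \(sV(z,r)\subset V(z,r')\), which is the last inequality.

(c) By (a) and the triangle inequality, \(S(x,r')\subset S(z,\kappa r)\) for a moderate \(\kappa\ge1\). By convexity, \(V(z,\kappa r)\subset\kappa^2V(z,r)\). Exchanging the roles of \(x\) and \(z\) gives the equivalence of the norms. The last assertion follows from (2) at radius \(\kappa r\).

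(d) If \(\|u\|_x=r\), then \(|u|\le r\varepsilon^{-1/2}\). For \(r\le\varepsilon^{3/2}\) we get \(x+u\in\Omega\) and \(B(x+u,x)\le r^2/2+Mr^3\varepsilon^{-3/2}\), with \(M\ge1\) moderate. So \(u\in V(x,r)\) when \(r\le\varepsilon^{3/2}/(2M)\). □

## 3. FLAT CHARTS

A *box* is a set \(Q=\prod[-w_i,w_i]\), and a *polydisc* is a set \(\Delta=\{a\in\mathbb C^k:|a_i|<w_i\}\). The widths \(w_i>0\) may have very different magnitudes. We write \(\Delta_{\mathbb R}=\Delta\cap\mathbb R^k\).

**Lemma 2** If \(F\) is tame, holomorphic and without zeros on \(\Delta\), then \(w_i|\partial_iF|\lesssim|F|\) on \(\Delta/2\).

**Proof** Restrict \(F\) to the disc of radius \(w_i/2\) in the \(i\)-th coordinate about the given point. If the restriction is not constant, its fibers are discrete tame sets, so they have moderate cardinality. By Bloch's theorem, the image of a branch of \(\ln F\) contains a disc of radius \(cw_i|\partial_iF/F|\), with \(c>0\) absolute. This disc contains only moderately many points congruent modulo \(2\pi i\), so its radius is moderate. □

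**Lemma 3** Let \(k\le n\), and let \(A\subset\mathbb R^k\) be tame, open and of moderate diameter. Let boundedly many tame functions \(h\) on \(A\) be given, with \(|h|\lesssim1\), and let \(\log(1/\delta)\) be moderate. Then there are moderately many tame analytic maps \(\psi:Q\to A\), defined on boxes, such that:

(i) \(|\psi(a)-\psi(b)|\approx|a-b|\);

(ii) the sets \(\psi(Q/2)\) cover \(A\) up to measure \(\delta\);

(iii) each \(h\circ\psi\) is within \(\delta\), on \(Q\), of a polynomial of moderate degree.

The constants in (i), and the bound on the description of each \(\psi\), do not depend on \(\delta\).

**Proof** We first prove the following claim.

*Let \(P\ne0\) be a real polynomial of moderate degree in \(k\) variables, and let \(M\) be moderate. There are moderately many tame holomorphic maps \(\psi:\Delta\to\mathbb C^k\), real and satisfying (i) on \(\Delta_{\mathbb R}\), such that \(P\circ\psi\) has no zero on \(\Delta\) and the sets \(\psi(\Delta_{\mathbb R}/4)\) cover \([-M,M]^k\) up to measure \(\delta\).*

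Such a family can be *refined* by restricting each map to moderately many translates of \(\Delta/\kappa\), with centers in \(\Delta_{\mathbb R}/4\). Suppose tame holomorphic functions \(F\) without zeros are given on \(\Delta\). By Lemma 2, a moderate \(\kappa\) ensures that on each new polydisc

\[
|F(a')-F(a)|\le|F(a)|/100\quad\text{for all }a,a'. \tag{3}
\]

We use induction on \(k\), the case \(k=0\) being trivial. We may assume that \(P\) is squarefree and divisible by \(x_k\).

*Choice of a direction.* Fix a real \(x\) with \(P(x)\ne0\), and consider \(P(x+s(u,1))\) for \(u\in\mathbb C^{k-1}\). This polynomial in \((u,s)\) is squarefree, because the substitution is invertible off \(s=0\) and \(s\) is not a factor. So the product \(R(u)\) of its leading coefficient and its discriminant in \(s\) is a nonzero polynomial of moderate degree.

Take a point where \(|R|\) is largest on \([-1,1]^{k-1}\). By Markov's inequality and Taylor's formula, \(R\) has no zero in the complex polydisc of radius \(2\tau\) about it, where \(\tau\gtrsim1\) is independent of \(x\). Hence \(R\) has no zero within \(\tau\) of some point \(u\) of a fixed grid of mesh \(\tau\).

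On that polydisc the roots \(s_i\) are simple, holomorphic and nonzero. They are tame, since their graphs are components of a tame set. Lemma 2 gives \(|\partial_js_i|\lesssim|s_i|\) at \(u\). With \(v=(u,1)\), differentiation gives \(s_i\partial_jP+(\partial_js_i)\partial_vP=0\). Therefore \(|\partial_jP|\lesssim|\partial_vP|\), for \(j<k\), at every zero of \(P\) on the line \(x+\mathbb Cv\).

Use coordinates \(x=(b+su,s)\), and put \(P_u(b,s)=P(b+su,s)\). Its leading coefficient in \(s\) is a nonzero constant. Let \(W_u\) be the tame set of real \(b\) at which all roots of \(P_u(b,\cdot)\) are simple and have gradient in \(b\) of norm at most \(M'\). We have shown that, for a moderate \(M'\), the cylinders \(W_u\times\mathbb R\) belonging to these grid points cover \(\{P\ne0\}\).

*Construction of the maps.* Fix \(u\) with \(W_u\ne\emptyset\). Apply the induction hypothesis on \([-2M,2M]^{k-1}\), with a tolerance \(\delta'\), to the product of the discriminant of \(P_u\) and the nonzero polynomials defining \(W_u\). The real image of each resulting map \(\chi\) lies in \(W_u\) or misses it. Keep the maps of the first kind.

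The roots \(r_i(a)\) of \(P_u(\chi(a),\cdot)\) are tame, holomorphic and distinct on the polydisc of \(\chi\). On its real part they have moderate Lipschitz constants. Refine so that their differences satisfy (3). Let \(r_{i'}\) be the root conjugate to \(r_i\) at real points, and put \(c_i=(r_i+r_{i'})/2\).

Let \(a\) be real and in the quarter polydisc, and let \(s\in[-M,M]\). Let \(r_i(a)\) be a root nearest to \(s\), at distance \(m\). Since 0 is a root, \(m\le M\). Discard the points with \(m<\delta'\). Choose a power of two \(w\in(m/200,m/100]\), and an integer \(l\) with \(|s-c_i(a)-lw/4|\le w/8\). Then \(|l|\le801\). In the coordinates \((b,s)\), define

\[
\psi(a',t)=\big(\chi(a'),\ c_i(a')+lw/4+t\big),\qquad|t|<w .
\]

This map covers \((\chi(a),s)\) with its quarter polydisc. It satisfies (i), because it is obtained from \(\chi\) by a Lipschitz shear.

For every \(j\), both \(|r_i(a)-r_j(a)|\) and \(|r_{i'}(a)-r_j(a)|\) are at most \(2|s-r_j(a)|\). By (3), the number \(c_i(a')+lw/4+t-r_j(a')\) differs from \(s-r_j(a)\) by at most

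\[
2w+|s-r_j(a)|/50\le|s-r_j(a)|/25 .
\]

So \(P\circ\psi\) has no zero. There are moderately many choices of \((u,\chi,i,w,l)\), and the uncovered measure is \(\lesssim\delta'\). Taking \(\delta'\) small proves the claim.

*The functions \(h\).* Translate \(A\) into \([-M,M]^k\), and let \(|h|\le M\). Take a squarefree polynomial \(H(x,s)\ne0\) of moderate degree vanishing on the graph of \(h\), and \(s_0\in[2M,3M]\) with \(H(\cdot,s_0)\not\equiv0\). Apply the claim to the product of the nonzero polynomials defining \(A\) and, for each \(h\), of:

- the leading coefficient and the discriminant of \(H\) in \(s\);
- the polynomial \(H(\cdot,s_0)\);
- a nonzero polynomial off whose zeros \(h\) is continuous.

Keep the maps whose real image meets \(A\), and hence lies in \(A\). Then \(h\circ\psi\) extends to a tame holomorphic root on \(\Delta\) that omits the value \(s_0\). After refinement, (3) holds for \(h\circ\psi-s_0\), so \(|h\circ\psi|\lesssim1\) on \(\Delta\). Let \(Q\) be the closure of \(\Delta_{\mathbb R}/2\). A Taylor polynomial of moderate degree then gives (iii). □

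**Lemma 4** Let \(\log(1/\delta)\) be moderate. There are moderately many maps \(\Phi:Q\to\Omega\), defined on boxes in \(\mathbb R^n\), such that

\[
\rho(\Phi(a),\Phi(b))\approx|a-b|\qquad(a,b\in Q). \tag{4}
\]

Every point of \(\Omega\) is within \(2\varepsilon\), in the maximum norm, of some \(\Phi(Q/2)\). The coordinates of \(\Phi\), and \(f\circ\Phi\), are within \(\delta\) of polynomials of moderate degree.

**Proof** We construct the coordinates one at a time. A *\(k\)-system* consists of a tame open set \(X\subset(1-\varepsilon)\Omega\), a tame \(C^1\) map \(g:X\to\mathbb R^k\), and a radius \(r_0\) with \(\varepsilon^{3/2}\lesssim r_0\le1\), such that for all \(x,y\in X\):

(A) \(|g(x)-g(y)|\lesssim\rho(x,y)\);

(B) \(\rho(x,y)\lesssim|g(x)-g(y)|+r_0\);

(C) every \(e\in\mathbb R^k\) equals \(dg_x(u)\) for some \(u\) with \(|u|_{x,r_0}\lesssim|e|\).

The interior of \((1-\varepsilon)\Omega\), with \(r_0=1\), is a 0-system.

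In any \(k\)-system, (C) and Lemma 1(b) show that some \(k\times k\) minor of \(dg_x\) has modulus \(\gtrsim\varepsilon^{k/2}\). Complete \(g\) by the other \(n-k\) coordinates. The resulting tame map has moderately many regular preimages of each point. The change of variables formula therefore gives

\[
\operatorname{meas}g^{-1}(E)\lesssim\varepsilon^{-k/2}\operatorname{meas}E . \tag{5}
\]

Let a \(k\)-system be given, with \(k<n\). We cover \(X\) by moderately many \((k+1)\)-systems, up to any prescribed measure \(\delta_0\) with \(\log(1/\delta_0)\) moderate.

*Step 1: the next radius.* Let \(\sigma\in(0,1)\), to be chosen in Step 2. For \(r=r_0,r_0/2,r_0/4,\dots\) put

\[
Z_r=\{x\in X:\ \|u\|_x\le\sigma|u|_{x,r}\text{ for all }u\in\ker dg_x\}.
\]

By Lemma 1(d), \(Z_r\) is empty for \(r\le r_{\min}\). Thus \(X\) is covered by moderately many tame sets \(Y\): the set \(X\setminus Z_{r_0}\), for which we put \(r=r_0\), and the sets \(Z_{2r}\setminus Z_r\) with \(r<r_0\). Fix a nonempty one. Its radius satisfies \(r\gtrsim\varepsilon^{3/2}\).

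*Step 2: paths in \(Y\).* We claim that every continuous tame path \(\gamma\) in \(Y\) satisfies

\[
\rho(\gamma(0),\gamma(1))\lesssim\operatorname{length}(g\circ\gamma)+r. \tag{6}
\]

For \(r=r_0\) this follows from (B). Otherwise \(Y\subset Z_{2r}\). Given \(x\in Y\) and a vector \(u\), use (C) and Lemma 1(b) to write \(u=u'+u''\), with \(u'\in\ker dg_x\) and \(|u''|_{x,2r}\lesssim|dg_x(u)|\). Then

\[
\|u\|_x\lesssim\sigma|u|_{x,2r}+|dg_x(u)|. \tag{7}
\]

Cut \(\gamma\) into successive arcs. Each starts at a point \(z\) and stops when \(B(\cdot,z)\) first reaches \(r^2\); the last arc may stop earlier. On such an arc, each coordinate with respect to a frame of \(V(z,r)\) ranges over an interval of length at most 1 and has moderately many monotone pieces. By (1), the arc has length \(\lesssim r\) in the norm \(|\cdot|_{z,r}\).

By (7) and Lemma 1(c), its Hessian length \(L\) therefore satisfies \(L\le M(\sigma r+L_g)\), where \(L_g\) is the length of its image under \(g\) and \(M\ge1\) is moderate. By Lemma 1(a), we may also assume \(L\ge r/M\) for every arc but the last. Choose \(\sigma=1/(2M^2)\). Then \(L\le2ML_g\) for these arcs. The endpoints of the last arc are at distance \(\lesssim r\). Summing gives (6).

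This choice of \(\sigma\) is not circular. The constant \(M\) depends on the number and degrees of the polynomials describing the paths used in Step 3. These are bounded independently of \(\sigma\), which enters only as a coefficient, and independently of the tolerance in Lemma 3.

*Step 3: moving centers.* Decompose \(\{(g(x),x):x\in Y\}\) into cells over \(\mathbb R^k\). By (5) we may discard those whose base is null. Fix a cell with open base \(A\). It has a continuous tame section \(z:A\to Y\), and any two points of one fiber are joined by a tame path in that fiber.

Select tamely a frame \(v_1,\dots,v_n\) of \(V(z,r)\), and put \(q=\nabla f(z)\). Apply Lemma 3 to \(A\) and to the coordinates of \(v_j\) and \(q\). Take the tolerance smaller than \(r^2\) by a sufficiently large moderate factor. By (5), we can also make the total measure lost in \(X\) at most \(\delta_0\).

Fix one of the maps \(\psi:Q\to A\), and regard \(z,v_j,q\) as functions on \(Q\). Let \(\tilde v_j,\tilde q\) be the polynomial approximations. For \(x\) in the cell with \(g(x)\in\psi(Q)\), put \(a(x)=\psi^{-1}(g(x))\). Apply (6) to a path in the fiber of \(x\), and to the image under \(z\) of a segment in \(Q\). This gives

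\[
\rho(x,z(b))\lesssim r+|b-a(x)|\qquad(b\in Q). \tag{8}
\]

*Step 4: the new coordinate.* Define

\[
G_j(b,x)=r^{-1}\tilde v_j(b)^t\big(\nabla f(x)-\tilde q(b)\big).
\]

By (8) and Lemma 1(c), \(|G_j(b,x)|\lesssim r\) whenever \(|b-a(x)|\lesssim r\). If \(w_i\ge r\), such a point \(b\) lies on a segment of length \(r\) in \(Q\) parallel to the \(i\)-th axis. Markov's inequality then gives

\[
|\partial G_j/\partial b_i|\lesssim1. \tag{9}
\]

Let \(\hat a(x)\) be \(a(x)\) with the coordinates having \(w_i<r\) replaced by zero. Thus \(|\hat a-a|\lesssim r\).

Since \(x\notin Z_r\), there is \(u_0\in\ker dg_x\) with \(|u_0|_{x,r}=r\) and \(\|u_0\|_x>\sigma r\). By (1), (8) and Lemma 1(c), \(u_0\) is a combination of the vectors \(v_j(\hat a(x))\) with moderate coefficients. Expanding \(\|u_0\|_x^2\), and using the smallness of the tolerance, we find \(j\) with

\[
|\tilde v_j(\hat a(x))^t\nabla^2f(x)u_0|\gtrsim r^2. \tag{10}
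\]

Divide the points \(x\) into \(n\) tame sets according to such an index \(j\). Let \(X'\) be the interior of one of them; passing to interiors loses only a null set. Put

\[
g'(x)=\big(a(x),\,G_j(\hat a(x),x)\big).
\]

We check that \((X',g',r)\) is a \((k+1)\)-system. Property (B) follows from (8).

For (A), only the last coordinate needs attention. It is \(\lesssim r\) in modulus, so we may assume \(\rho(x,y)\le r\). By (9), replacing \(\hat a(x)\) by \(\hat a(y)\) changes it by \(\lesssim\rho(x,y)\). Now hold the first argument fixed, and move from \(x\) to \(y\) along a path of length at most \(2\rho(x,y)\). On this path \(\|\tilde v_j\|\lesssim r\), by Lemma 1(b,c). So the further change is also \(\lesssim\rho(x,y)\).

For (C), the old property (C) and Lemma 1(b) give \(u\) with \(da(u)=e\) and \(|u|_{x,r}\lesssim|e|\). By (A), the last coordinate of \(dg'(u)\) is \(\lesssim|e|\). It can be corrected by a multiple of \(u_0\), because (10) gives \(dg'(u_0)=(0,\lambda)\) with \(|\lambda|\gtrsim r=|u_0|_{x,r}\).

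*Step 5: conclusion.* After \(n\) rounds we have moderately many \(n\)-systems. In each of them \(g\) is a local diffeomorphism. So the cells of its graph with open base \(A\) are graphs of inverse branches \(z:A\to X\). Apply Lemma 3 to the coordinates of \(z\) and to \(f\circ z\), and put \(\Phi=z\circ\psi\).

The upper bound in (4) follows from (C) and Lemma 1(b), by integration along segments of \(Q\). The lower bound follows from (A). Choose the tolerances so that the total measure lost is less than \(\varepsilon^n\). Then every cube of side \(\varepsilon\) in \((1-\varepsilon)\Omega\) meets some \(\Phi(Q/2)\). □

**Example 1** For \(f(x)=x^4\), disregarding \(\varepsilon\), the coordinate \(a=x|x|\) makes the Hessian metric a multiple of the Euclidean one. Its inverse is singular at 0, but is well approximated by polynomials on each dyadic interval. Here \(O(\log(1/\varepsilon))\) charts suffice.

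## 4. THE APPROXIMATION THEOREM

**Lemma 5** Let \(Q\subset\mathbb R^n\) be a box of moderate diameter. Consider the polynomials \(F\) of degree at most a moderate \(D\) that satisfy, with fixed moderate constants,

\[
F(a)\approx|a-b|^2+t^2\quad\text{on }Q \tag{11}
\]

for some \(b\in Q\) and \(t>0\) depending on \(F\). There is one family of moderately many nonnegative functions on \(Q/2\) such that every \(F+\varepsilon\) is a nonnegative combination of them.

**Proof** Let \(\tau\) be small, with \(1/\tau\) moderate. The implied constants below are independent of \(\tau\). Cover \(Q/2\) by moderately many sets \(Q'=a^0+\tau^3Q\), with \(a^0\in Q/2\). It suffices to treat one \(Q'\), since we may then make the pieces disjoint and extend all functions by zero.

Put \(\xi_i=(a_i-a_i^0)/w_i\) and \(\eta_i=(b_i-a_i^0)/w_i\). Let \(T\) be the largest of \(t\) and the numbers \(w_i|\eta_i|\) with \(|\eta_i|\ge2\tau^2\). Let \(I=\{i:\tau^2w_i>T\}\). Then \(|\eta_i|<2\tau^2\) for \(i\in I\). Introduce the variables

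\[
s_i=4(\xi_i-\eta_i)\quad(i\in I),\qquad s_j=\xi_j/\tau^2\quad(j\notin I).
\]

The set \(|s|_\infty\le1\) lies in \(Q\). On it, \(|a_j-b_j|\le3T\) for \(j\notin I\). Moreover, either \(t=T\) or one of these differences is at least \(T/2\). Hence on this set

\[
F\approx|\omega|^2,\qquad\text{where }\omega_0=T,\quad\omega_i=a_i-b_i=w_is_i/4\ \ (i\in I). \tag{12}
\]

Put \(w_0=T\), and order \(I\cup\{0\}\) by decreasing \(w_i\), so that 0 comes last. Given a monomial \(s^\gamma\), let \(i,j\) be the indices of its first two factors from \(I\), counted with multiplicity. Use the index 0 for any missing factor.

We claim that the coefficient of \(s^\gamma\) in \(F\) is \(\lesssim w_iw_jD^{2|\gamma|}\) in modulus. Set to zero the variables absent from the monomial. If \(i\ne j\), then \(s_i\) occurs exactly once, and we restrict it to \(|s_i|\le w_j/w_i\). On the resulting box \(F\lesssim w_j^2\), by (12). Markov's inequality gives the claim. Therefore

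\[
F=\sum_{i,j}h_{ij}(s)\,\omega_i\omega_j,
\]

where the coefficient of \(s^\gamma\) in \(h_{ij}\) is \(\lesssim D^{2|\gamma|}\) in modulus.

Let \(q(\omega)=\sum h_{ij}(0)\omega_i\omega_j\). For \(|s|_\infty\le\tau\) we have \(|F-q|\lesssim\tau|\omega|^2\). So, for small \(\tau\), (12) gives \(q(\omega)\gtrsim|\omega|^2\) whenever \(\omega_0=T\) and \(|\omega_i|\le T/(4\tau)\). By homogeneity this holds for all unit vectors with \(|\omega_0|\ge4\tau\). Every unit vector is within \(O(\tau)\) of one of these, and \(q\) has moderate coefficients. Hence \(q(\omega)\approx|\omega|^2\) for all \(\omega\).

On \(Q'\) put \(y=\xi/\tau^3\in[-1,1]^n\). Each \(s_i\) is affine in \(y\), with coefficients whose moduli sum to at most \(\tau\). Thus

\[
h_{ij}-h_{ij}(0)=\sum_\gamma e_{ij\gamma}y^\gamma,\qquad\sum_\gamma|e_{ij\gamma}|\lesssim\tau .
\]

For each coefficient \(e\), with sign \(\varsigma\), use the identity

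\[
e\,y^\gamma\omega_i\omega_j+\tfrac{|e|}2(\omega_i^2+\omega_j^2)
=\tfrac{|e|}4\big[(1+\varsigma y^\gamma)(\omega_i+\omega_j)^2+(1-\varsigma y^\gamma)(\omega_i-\omega_j)^2\big].
\]

Subtracting all the added squares from \(q\) leaves a form \(q'\approx|\omega|^2\). Write \(q'=\mu|\omega|^2+\sum_l(u_l^t\omega)^2\), with \(\mu\gtrsim1\) and at most \(n+1\) vectors \(u_l\). Round the \(u_l\) to rational vectors with a sufficiently large moderate denominator. The rounding error, together with \(\mu|\omega|^2\), is a diagonally dominant form. It is therefore a nonnegative combination of the \(\omega_i^2\) and \((\omega_i\pm\omega_j)^2\).

We have obtained, on \(Q'\),

\[
F(a)=\sum_l\lambda_l\,\varphi_l(a)\,(m_l^ta-c_l)^2,\qquad\lambda_l\ge0,\quad\sum_l\lambda_l\lesssim1. \tag{13}
\]

Here \(\varphi_l\) is one of the functions \(1\pm y^\gamma\) with \(|\gamma|\le D\), \(m_l\) is an integer vector of moderate norm, and \(c_l\) is real. The pairs \((\varphi_l,m_l)\) come from a list of moderate length that is independent of \(F\).

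It remains to treat the squares. For \(x\in[0,1]\) and real \(c\), put \(x_0=x\), \(c_0=c\), \(x_{j+1}=|2x_j-1|\) and \(c_{j+1}=|2c_j-1|\). Then

\[
(x_j-c_j)^2=\tfrac14(x_{j+1}-c_{j+1})^2+(2x_j-1)_+(2c_j-1)_-+(2x_j-1)_-(2c_j-1)_+,
\]

\[
(x_N-c_N)^2+1=x_N^2+2c_N(1-x_N)+(c_N-1)^2 .
\]

So, for \(N\ge1\), the function \((x-c)^2+4^{-N}\) is a nonnegative combination of \(2N+3\) nonnegative functions of \(x\) that do not depend on \(c\).

Apply this to each \(m_l^ta\), rescaled by the length \(L_l\lesssim1\) of its range, and multiply by \(\varphi_l\). Terms with \(m_l=0\) need no treatment. This represents \(F+4^{-N}\sum\lambda_lL_l^2\varphi_l\). For a moderate \(N\), the remainder \(\varepsilon-4^{-N}\sum\lambda_lL_l^2\varphi_l\) is a nonnegative combination of 1 and the functions \(2-\varphi_l\). These are again of the form \(1\pm y^\gamma\). □

**Theorem 1** For each \(n\) there is a constant \(c(n)\) with the following property. Let \(f\) be a polynomial of degree at most \(d\), \(d\ge2\), that is convex on \(\Omega\) and satisfies \(|f|\le1\) there. For every \(\theta\in(0,1/2]\) there is an LP function \(g\) of size at most

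\[
\big(d+\log(1/\theta)\big)^{c(n)}
\]

with \(|f-g|\le\theta\) on \(\Omega\).

**Proof** It suffices to obtain moderate size and error \(\lesssim\varepsilon\). The theorem then follows with \(\varepsilon=(\theta/d)^K\), for a large \(K=K(n)\). Adding \(\varepsilon|x|^2/2\) to \(f\) puts us in the setting of Section 2.

Take the charts of Lemma 4, with \(\delta\) smaller than \(\varepsilon\) by a sufficiently large moderate factor. On each chart let \(\alpha(a)\) be the polynomial approximation to \((\Phi(a),f(\Phi(a)))\). For \(y\in\Omega\) put

\[
\ell_y(x,t)=t-f(y)-\nabla f(y)^t(x-y).
\]

The polynomial \(F_y(a)=\ell_y(\alpha(a))+\varepsilon\) is within \(\varepsilon/2\) of \(B(\Phi(a),y)+\varepsilon\). Let \(b\in Q\) minimize \(\rho(\Phi(b),y)\). By the triangle inequality,

\[
\rho(\Phi(a),y)\le\rho(\Phi(a),\Phi(b))+\rho(\Phi(b),y)\le3\rho(\Phi(a),y).
\]

By Lemma 1(a) and (4), \(F_y\) satisfies (11) with \(t^2=\rho(\Phi(b),y)^2+\varepsilon\). Also \(Q\) has moderate diameter, by (4).

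Apply Lemma 5 to every chart. On the disjoint union of the half boxes we obtain moderately many functions \(e_1,\dots,e_R\ge0\), and coefficients \(\beta_l(y)\ge0\), with

\[
\ell_y(\alpha(a))+2\varepsilon=\sum_l\beta_l(y)e_l(a).
\]

Define \(g(x)\) as the value of the following program in the variables \((x',t,e)\):

\[
\text{Min } t\quad\text{s.t.}\quad e\ge0,\quad|x'-x|_\infty\le3\varepsilon,\quad\ell_y(x',t)+2\varepsilon=\beta(y)^te\ \ (y\in\Omega).
\]

The equations are linear, so at most \(R+n+1\) of them are needed. There are \(R+2n\) inequalities.

Let \(x\in\Omega\). Choose \(a\) in a half box with \(|\Phi(a)-x|_\infty\le2\varepsilon\). Then \((\alpha(a),e(a))\) is feasible, so \(g(x)-f(x)\lesssim\varepsilon\). Conversely, the equation for \(y=x\) shows that every feasible point has \(\ell_x(x',t)\ge-2\varepsilon\). Since \(|\nabla f|\lesssim1\), this gives \(f(x)-g(x)\lesssim\varepsilon\). □

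**Corollary 1.1** Let \(f\) be convex on \(\Omega\). If \(f\) is real analytic near \(\Omega\), it is within \(\theta\) of an LP function of size \(O(\log^{c(n)}(1/\theta))\). If \(f\) is \(C^\infty\) near \(\Omega\), size \(O(\theta^{-\gamma})\) suffices for every \(\gamma>0\). The implied constants depend on \(f\) and \(\gamma\).

**Proof** Truncating the Chebyshev expansion approximates \(f\) and its derivatives up to order two within \(\eta\). The degree needed is \(O(\log(1/\eta))\) in the first case, and \(O(\eta^{-\gamma'})\) for every \(\gamma'>0\) in the second. Adding \(n\eta|x|^2\) makes the polynomial convex on \(\Omega\). Take \(\eta\) a small multiple of \(\theta\), rescale, and apply Theorem 1. □

**Corollary 1.2** Let \(K\subset\mathbb R^{n+1}\) be a convex body whose boundary is a real analytic hypersurface. Then \(K\) is within Hausdorff distance \(\theta\) of a projection of a polyhedron with \(O(\log^{c(n)}(1/\theta))\) inequalities. The implied constant depends on \(K\).

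**Proof** Cover the boundary by finitely many subsets of \(K\) that, in suitable affine coordinates, have the form \(\{(x,t):x\in\Omega,\ f(x)\le t\le T\}\), with \(f<T\) analytic and convex. Replace each \(f\) by an upper approximation from Corollary 1.1. Then take the convex hull of the resulting polytopes. By Balas's construction [1], its size is at most the sum of their sizes plus their number. □

## 5. PRIMAL AND DUAL CHARACTERIZATIONS

We return to (P). Suppose that

\[
f^k(x)=\varphi^k(A_kx+b_k)+a_k^tx,\qquad k=0,\dots,p, \tag{14}
\]

where each \(\varphi^k\) is convex and real analytic on \(\mathbb R^\nu\). For convex analytic functions on \(\mathbb R^n\) one can always take \(\nu=n\). If each function actually depends on few variables, \(\nu\) can be taken to be the largest number of these.

**Theorem 2** Let (P) be feasible and of the form (14), with optimal value \(v^*\). There is \(\theta^*>0\), depending on (P), such that for every \(\theta\in(0,\theta^*]\) there is a linear program \((L,\theta)\), in \(x\) and auxiliary variables, with these properties:

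(i) It has at most \(2n+(p+1)\log^{c(\nu)+1}(1/\theta)\) inequalities.

(ii) Every feasible point of (P) extends to a feasible point of \((L,\theta)\).

(iii) Its value \(v(\theta)\) satisfies \(v^*-\theta\le v(\theta)\le v^*\).

(iv) The \(x\)-part of each of its optimal solutions is within \(\theta\) of an optimal solution of (P).

**Proof** Apply Corollary 1.1 to \(\varphi^k\) on a cube containing \(A_k\Omega+b_k\). This gives LP functions with \(f^k-\eta\le g^k\le f^k\) on \(\Omega\). Consider

\[
(L,\theta)\qquad\text{Min } g^0(x)\quad\text{s.t.}\quad g^k(x)\le0,\ k=1,\dots,p,\qquad x\in\Omega .
\]

This is a linear program. It satisfies (ii), and \(v(\theta)\le v^*\).

Put \(E(x)=\max\{0,f^0(x)-v^*,f^1(x),\dots,f^p(x)\}\). Its zero set in \(\Omega\) is the optimal set \(X^*\) of (P), and \(E(x)\le\eta\) at every optimal solution of \((L,\theta)\). Both \(E\) and \(\operatorname{dist}(\cdot,X^*)\) are continuous and subanalytic on the compact set \(\Omega\). By the Łojasiewicz inequality [6, Theorem 6.4], \(\operatorname{dist}(x,X^*)\le CE(x)^\gamma\) for some \(C\) and some \(\gamma\in(0,1]\).

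Take \(\eta=\theta^{2/\gamma}\). For small \(\theta\) this gives (i) and (iv). Since \(f^0\) is Lipschitz on \(\Omega\), it also gives (iii). □

Write \((L,\theta)\) as \(\min\{c^tu:Au\le b\}\), splitting each equation into two inequalities.

**Corollary 2.1** Under the assumptions of Theorem 2, the following are equivalent for a feasible point \(x^*\):

(a) \(x^*\) is optimal;

(b) \(f^0(x^*)\le v(\theta)+\theta\) for every \(\theta\in(0,\theta^*]\);

(c) for every \(\theta\in(0,\theta^*]\) the following system is consistent:

\[
(DL,\theta)\qquad A^ty+c=0,\quad y\ge0,\quad f^0(x^*)+b^ty\le\theta .
\]

**Proof** Part (iii) of Theorem 2 gives the equivalence of (a) and (b). Linear programming duality gives that of (b) and (c). □

**Remark** The data \(A,b,c\) do not depend on \(x^*\). No constraint qualification is used. Degeneracy may make \(\gamma\), and hence \(\theta^*\), very small, but it does not affect the exponent in (i).

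## 6. A LOWER BOUND

Corollary 1.1 does not extend to all differentiable semialgebraic convex functions. The obstruction is the incidence relation between points and lines in the plane. A related Fourier argument for half-planes appears in [12].

**Theorem 3** Let \(K\) be a projection of a polyhedron with \(R\) inequalities into the space of symmetric \(3\times3\) matrices. Suppose that \(K\) contains every positive semidefinite matrix with entries in \([-1,1]\), and that \(X\succeq-\varepsilon I\) for all \(X\in K\), where \(0<\varepsilon<1\). Then \(R+1\ge c\,\varepsilon^{-1/6}\), with \(c>0\) absolute.

**Proof** For \((x,z)\) and \((y,z')\) in \([0,1]^2\), put \(u=(1,x,z)^t\), \(v=(-z',-y,1)^t\) and \(h=u^tv=z-xy-z'\). The matrix \(uu^t\) lies in \(K\), and \(v^tXv+3\varepsilon\ge0\) on \(K\). By Farkas' lemma, with \(N=R+1\),

\[
h^2+3\varepsilon=\sum_{l=1}^Na_l(x,z)\,b_l(y,z'),\qquad a_l,b_l\ge0 . \tag{15}
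\]

The \(a_l\) are the slacks of a lift of \(uu^t\), together with the constant 1. All these functions may be chosen semialgebraic, hence measurable.

Let \(A,A'\subset[0,1]^2\) be measurable, with indicator functions \(a,b\). Put

\[
F(s)=\iiint a(x,z)\,b(y,z-xy-s)\,dx\,dy\,dz .
\]

Taking Fourier transforms in the second variable gives

\[
F(s)=\int e^{2\pi i\xi s}\iint\hat a(x,\xi)\,\overline{\hat b(y,\xi)}\,e^{2\pi i\xi xy}\,dx\,dy\,d\xi .
\]

By Plancherel's theorem, the inner integral has modulus at most \(|\xi|^{-1/2}\|\hat a(\cdot,\xi)\|_2\|\hat b(\cdot,\xi)\|_2\). Also \(|e^{2\pi i\xi s}-1|\le(4\pi|\xi s|)^{1/2}\). The Cauchy–Schwarz inequality now yields

\[
|F(s)-F(0)|\le\big(4\pi|s|\,|A|\,|A'|\big)^{1/2}. \tag{16}
\]

Put \(s=(8N\varepsilon)^{1/2}\). If \(s>1/4\), the theorem follows at once. Otherwise the triples \((x,y,z)\in[0,1]^3\) with \(z-xy-s\in[0,1]\) have measure at least \(1/8\). At each corresponding pair, \(h=s\), and some term of (15) lies between \(s^2/N\) and \(2s^2\). So the pair belongs to one of the sets \(A_{lj}\times A'_{lj}\), \(j\in\mathbb Z\), where

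\[
A_{lj}=\{2^j\le a_l<2^{j+1}\},\qquad A'_{lj}=\{2^{-j-1}s^2/N\le b_l\le2^{1-j}s^2\}.
\]

On such a product, \(a_lb_l\ge4\varepsilon\). By (15) it contains no pair with \(h=0\), so its function \(F\) has \(F(0)=0\). For fixed \(l\), the sets \(A_{lj}\) are disjoint, and each point lies in at most \(\log(8N)\) of the sets \(A'_{lj}\). Summing (16) over \(j\) and \(l\), we obtain

\[
1/8\le N\big(4\pi s\log(8N)\big)^{1/2}.
\]

Thus \(N^5\log^2(8N)\ge c'/\varepsilon\) for an absolute \(c'>0\), and the theorem follows. □

**Example 2** Let \(f(X)\) be the squared Frobenius distance from a symmetric \(3\times3\) matrix to the positive semidefinite cone. This function of six variables is convex, differentiable and semialgebraic. Its cone of directions of constancy at 0 is the semidefinite cone itself.

Let \(g\) be an LP function within \(\theta\) of \(f\) on the cube. The points of the cube with \(g\le\theta\) form a set to which Theorem 3 applies, with \(\varepsilon=(2\theta)^{1/2}\). So for small \(\theta\) the size of \(g\) is at least a constant times \(\theta^{-1/12}\).

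**Remark** The polynomial dependence on \(d\) in Theorem 1 is necessary for \(n=6\). Let \(\varphi\) be the Bernstein polynomial of degree \(d\) of \(\min(s,0)^2\) on \([-3,3]\). It is convex there and has error \(O(1/d)\). Hence \(\operatorname{tr}\varphi(X)\) is a convex polynomial on the cube, bounded by 27 and within \(O(1/d)\) of the function in Example 2. Approximating it within \(1/d\) requires size at least a constant times \(d^{1/12}\).
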